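# Distribution-Free Learning of Control Functions with Universal Decoders Requires Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A control function adjusts for confounding when it reconstructs the treatment and is, jointly with the confounder, independent of the instrument. Data cannot check the second property, so methods restrict the treatment process. We ask which restrictions allow a valid control function to be learned from a finite sample.

We cover every restriction that is the same for each pair of instrument values, leaves the confounder's distribution free, and is *universal*, meaning that it can approximate any treatment densities. No smoothness or invertibility is assumed, and guarantees are worst-case over densities.

For any binning of the treatment, we determine the minimax error in estimating how the instrument moves units between bins, within a factor of 34 at every sample size. Either the total variation error never falls below 1/2, or matching ranks along one fixed ordering is optimal up to that factor. Three consequences follow for such restrictions. For atomless treatments, control functions can be learned at arbitrarily fine resolution if and only if the process is monotone in a one-to-one scalar index. For finitely many treatments, only ordered choice identifies the shares of response types for a pair of instrument values. For translation-invariant restrictions on $\mathbb R^p$, a learnable binning depends on only one linear combination of the treatments.

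## 1 Introduction

Instrumental variables (IVs) make it possible to estimate causal effects when confounders are hidden. One approach builds a *control function* from the treatment and the IV, and adjusts for it in place of the confounder. Puli and Ranganath [2020] showed that this gives ignorability under two conditions. The control function and the IV must reconstruct the treatment, and the control function and the confounder must be jointly independent of the IV. Their algorithm, variational decoupling (VDE), can enforce reconstruction and *marginal* independence. To obtain *joint* independence, they give VDE's decoder a structure such as additivity or monotonicity.

This leaves open which structures work. Additivity is narrow: it allows the IV only to shift the treatment distribution. Monotonicity has three attractive properties. It fits any distribution of a scalar treatment, it says nothing about the confounder's distribution, and its control function can be learned from a number of samples that does not depend on the treatment densities. One would like a decoder with the same properties for vector-valued or unordered treatments, or a scalar decoder that lets units change rank.

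We show that these three properties force monotonicity, for any restriction that is the same for all pairs of IV values. The main result (Theorem 1) is quantitative. Fix such a restriction, universal and free of assumptions on the confounder's distribution, and fix a binning of the treatment. Suppose some estimator recovers the table of movements between bins with worst-case error below 1/2. Then it is necessarily also an estimator, with the same error bound, for one particular ordered choice model. This determines the minimax error up to a universal constant.

Corollary 1 applies the result to discrete treatments and Theorem 2 to vector treatments. Theorem 3 characterizes when any algorithm, VDE included, can learn a general control function. The proofs are in Appendix A.

**Related Work.** Monotonicity is sufficient for identification with binary treatments [Imbens and Angrist, 1994] and with continuous ones [Imbens and Newey, 2009]. Vytlacil [2002, 2006] showed that monotonicity conditions are equivalent to threshold and ordered choice models. Kasy [2011] and Blundell and Matzkin [2014] characterize when a given process admits a control function. Koch and Imai [2026] give a criterion for a given support restriction to identify a joint law. We range over all restrictions satisfying two axioms and ask what can be learned from $n$ samples.

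For vector treatments, existing models use coordinatewise monotonicity [Holovchak et al., 2025] or cyclical monotonicity [Gunsilius, 2026]. Work on counterfactual transport studies triangular maps and the compatibility of couplings across several distributions [Dance and Bloem-Reddy, 2024; De Lara and Ganassali, 2025; Braun et al., 2026]. Our proof also uses such compatibility.

The impossibility statements are in the tradition of Bahadur and Savage [1956] and Shah and Peters [2020]. Using Ramsey's theorem to make an arbitrary algorithm depend only on order is an idea from Yao [1981] and Alon et al. [2019].

### 1.1 Review of IVs and general control functions

Let $\epsilon$ be the IV, $t$ the treatment and $y$ the outcome. The confounder $z$ is independent of $\epsilon$ and includes any treatment noise. A unit's *potential treatment* at IV value $e$ is $t_e=g(e,z)$. We observe $t=t_\epsilon$ and the potential outcome $y=y_t$.

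An encoder draws $\hat z\sim q(\cdot\mid t,\epsilon)$. It gives a *general control function* if $t=d(\hat z,\epsilon)$ for some decoder $d$, and $\epsilon\perp(z,\hat z)$. In that case $(d(\hat z,1),d(\hat z,2))$ has the law of $(t_1,t_2)$. Learning a general control function therefore requires learning the joint law of two potential treatments, although no unit reveals both.

## 2 Structural Assumptions and Rank Matching

Treatments lie in a standard Borel space $T$ with a reference probability measure $\lambda$, which may be discrete, continuous or mixed. We write $\|\cdot\|$ for total variation distance, with values in $[0,1]$.

A *structural assumption* is a set $\mathcal A$ of laws on $T\times T$. These are the laws allowed for the potential treatments at any two IV values. We impose two conditions.

1. **(A1) Free confounder distribution.** If $\pi\in\mathcal A$ and $\pi'$ has a bounded density with respect to $\pi$, then $\pi'\in\mathcal A$.
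2. **(A2) Universality.** For every $m$, all laws $\mu_1,\dots,\mu_m\ll\lambda$ and every $\eta>0$, there is a random vector $(t_1,\dots,t_m)$ with $\|\mathrm{law}(t_e)-\mu_e\|\le\eta$ for all $e$ and $\mathrm{law}(t_e,t_{e'})\in\mathcal A$ for all $e<e'$.

The main example is a decoder class. Let $\mathcal H$ be any set of measurable maps from a confounder space to $T$, and require $g(e,\cdot)\in\mathcal H$ for each $e$. Then $\mathcal A$ consists of the laws of $(h(z),h'(z))$, with $h,h'\in\mathcal H$ and any law for $z$. Reweighting $z$ gives A1. Condition A2 says that the decoders can approximate any treatment distributions.

**The estimation problem.** A *binning* is a measurable map $b:T\to\{1,\dots,K\}$, with $K\ge2$, whose bins have positive $\lambda$-measure. The *transition table* $\theta(\pi)$ is the law of $(b(t_1),b(t_2))$. For a binary treatment, it lists the shares of compliers, defiers, always-takers and never-takers.

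Let $\mathcal A_\lambda$ be the set of $\pi\in\mathcal A$ whose marginals $\pi_1,\pi_2$ have densities with respect to $\lambda$. An estimator $\varphi$ receives $n$ independent treatments at each of the two IV values and returns a table. Define

$$\rho(\varphi;\mu,\nu,\theta)=\mathbb E_{\mu^n\otimes\nu^n}\|\varphi-\theta\|,\qquad R_n=\inf_\varphi\sup_{\pi\in\mathcal A_\lambda}\rho(\varphi;\pi_1,\pi_2,\theta(\pi)).$$

The supremum is the *worst-case risk* of $\varphi$. The loss is convex, so randomization does not lower $R_n$.

**Rank matching.** A *ladder* for $b$ is an ordered partition $C=(C_1,\dots,C_L)$ of $T$ into sets of positive $\lambda$-measure, called *rungs*. Each rung lies in one bin, and consecutive rungs lie in different bins. Write $c(t)$ for the index of the rung containing $t$.

Given $\mu$ and $\nu$, draw $U$ uniformly from $(0,1)$ and take the $U$-quantiles of $c$ under $\mu$ and under $\nu$. Let $\theta^C(\mu,\nu)$ be the joint law of the bins containing these two rungs. This is the table of an ordered choice model. The *rank matching estimator* evaluates $\theta^C$ at the two empirical distributions. Its approximation error is

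$$\Delta=\sup_{\pi\in\mathcal A_\lambda}\|\theta(\pi)-\theta^C(\pi_1,\pi_2)\|.$$

A law *reverses* $C$ if it gives positive mass to sets $C_i\times C_j$ and $C_{i'}\times C_{j'}$ with $i<i'$ and $j>j'$, where $C_i,C_{i'}$ lie in different bins and so do $C_j,C_{j'}$.

**Theorem 1 (Optimality of rank matching).** *Assume A1 and A2, and fix a binning. Either $R_n\ge1/2$ for every $n$, or there is a ladder $C$, unique up to null sets and reading it backwards, with the following properties.*

1. *Every estimator with worst-case risk $R<1/2$, at any sample size, satisfies $\rho(\varphi;\mu,\nu,\theta^C(\mu,\nu))\le R$ for all $\mu,\nu\ll\lambda$.*
2. *No law in $\mathcal A_\lambda$ reverses $C$.*
3. *For every $n$,*
$$\frac1{34}\min\Big\{1,\ \Delta+\frac L{\sqrt n}\Big\}\ \le\ R_n\ \le\ \min\Big\{1,\ \Delta+\frac L{\sqrt n}\Big\},$$
*and rank matching achieves the upper bound.*

Thus the table is uniformly consistently estimable only if it equals $\theta^C$ throughout $\mathcal A_\lambda$, and then the rate is $n^{-1/2}$. No slower rate of consistency occurs.

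With two bins, the tables with given margins form a segment of length at most 1. Estimating its midpoint gives limiting risk at most 1/2 under no assumption at all. In the first alternative, the structural assumption therefore brings no improvement in the limiting worst case.

**Why an ordering?** Suppose each IV value splits the population evenly between two treatments. There are two ways to match the halves, and an estimator with risk below 1/2 must commit to one. Three IV values make these commitments consistent, which orients pairs of treatments. Universality then rules out cycles.

The main difficulty is that two-point laws need not have densities. One can spread each point over a small set, but an arbitrary estimator may read information from the shape of the density inside that set. We use Ramsey's theorem to construct densities on which it cannot.

### 2.1 Discrete treatments

**Corollary 1.** *Let $T$ be finite, let $\lambda$ be uniform, and assume A1 and A2. The law of $(t_1,t_2)$ is identified from its marginals throughout $\mathcal A$ if and only if there is a linear order on $T$ in which every $\pi\in\mathcal A$ is comonotone.*

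Here *comonotone* means that two independent units are almost surely not ranked in strictly opposite ways at the two IV values. For a binary treatment, this is the condition of Imbens and Angrist [1994]. With three or more treatments, an identifying assumption that satisfies A1 and A2 must order them.

### 2.2 Vector treatments

Call $\mathcal A$ *translation-invariant* if it is preserved by $(t_1,t_2)\mapsto(t_1+v,t_2+v)$ for every $v$. Such an assumption does not depend on the origin from which treatments are measured.

**Theorem 2 (Only one direction can be learned).** *Let $T=\mathbb R^p$, with $\lambda$ equivalent to Lebesgue measure. Let $\mathcal A$ be translation-invariant and satisfy A1 and A2. If $R_n<1/2$ for some $n$, then $b(t)$ is almost everywhere a function of a single linear combination $a^\top t$.*

For example, let $b$ record the signs of two treatments. Then every such assumption has $R_n\ge1/2$ at every sample size.

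### 2.3 Comparison with existing structural assumptions

Increasing triangular decoders, as in autoregressive flows, satisfy A1 and A2 and are translation-invariant. They identify the joint law, by uniqueness of the Knothe–Rosenblatt map [Bogachev et al., 2005]. Theorem 2 shows that they give no distribution-free guarantee for the signs of two treatments. It also shows that no other translation-invariant universal decoder class does.

Neither axiom can be dropped. Coordinatewise increasing decoders, which include additive ones, satisfy A1. Their tables for rectangular bins can be estimated at rate $n^{-1/2}$ from the empirical copula. They violate A2 because the copula cannot change with the IV. Independence of $t_1$ and $t_2$ satisfies A2 and also gives rate $n^{-1/2}$, but it violates A1.

## 3 Learning General Control Functions

A *learner* maps the $2n$ observations to an encoder $q(\hat z\mid t,\epsilon)$ and a decoder $d(\hat z,\epsilon)$ for the binned treatment. It may be any measurable algorithm, and $\hat z$ may lie in any standard Borel space. Its loss measures the failure of reconstruction and of joint independence:

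$$\ell=\sum_{e=1,2}\mathbb P\big(d(\hat z,e)\ne b(t)\mid\epsilon=e\big)+\big\|\mathrm{law}(z,\hat z\mid\epsilon=1)-\mathrm{law}(z,\hat z\mid\epsilon=2)\big\|.$$

The last term equals $\mathbb E_\pi\|q(\cdot\mid t_1,1)-q(\cdot\mid t_2,2)\|$, so $\ell$ depends on the process only through $\pi$. Let $V_n(b)$ be the minimax expected loss over $\mathcal A_\lambda$.

We also consider the effect of changing the IV on the units that start in bin $k$:

$$\tau_k=\mathbb E\big[(y_{t_2}-y_{t_1})\,\mathbf 1\{b(t_1)=k\}\big].$$

A sequence of binnings $b_1,b_2,\dots$ is *separating* if each refines the previous one and together they distinguish all points outside a $\lambda$-null set.

**Theorem 3 (Learnability is equivalent to monotonicity).** *Let $\lambda$ be atomless, and assume A1 and A2. The following are equivalent.*

1. *There is a measurable $r:T\to[0,1]$, one-to-one outside a $\lambda$-null set, such that $r(t_1)$ and $r(t_2)$ are comonotone under every $\pi\in\mathcal A_\lambda$.*
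2. *For some separating sequence, $V_n(b_j)=O(n^{-1/2})$ for each $j$.*
3. *For some separating sequence, each $j$ has an $n$ with $V_n(b_j)<1/2$.*
4. *For some separating sequence, the effects $\tau_k$ of each binning can be estimated consistently from samples of $(t,y)$ at the two IV values, uniformly over $\mathcal A_\lambda$ and all outcome processes with values in $[0,1]$.*

Statement 1 is the first-stage model of Imbens and Newey [2009] for the scalar treatment $r(t)$. The implication from 3 to 1 says that a weak guarantee at every resolution already forces this model exactly. For a vector treatment, $r$ must encode all coordinates in one number, as position along a space-filling curve does.

## 4 Discussion and Future

Under A1 and A2, distribution-free learning of the first stage reduces to rank matching. A method that goes beyond monotonicity has to give something up. It can restrict the treatment distributions, restrict the confounder's distribution, tie the assumption to particular IV values, or accept sample sizes that depend on the densities.

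**Tradeoffs with assumptions.** Our worst case ranges over densities with no common bound or smoothness constant, and our losses concern binned treatments. We assume neither a strong IV nor smoothness in the IV. The theorems do not rule out pointwise consistency, or rates over smoothness classes. They also do not address estimators of $\mathbb E[y\mid\mathrm{do}(t)]$ that restrict the outcome process. We do not know whether Theorem 3 remains true when all densities lie between two fixed positive constants.

## A Theoretical Details and Proofs

**Notation.** Write $[N]=\{1,\dots,N\}$. Finite treatment sets carry the uniform reference measure. An estimator *tracks $C$ within $R$* if $\rho(\varphi;\mu,\nu,\theta^C(\mu,\nu))\le R$ for all $\mu,\nu\ll\lambda$.

We use two elementary inequalities, which also hold for randomized estimators:

$$|\rho(\varphi;\mu,\nu,\theta)-\rho(\varphi;\mu',\nu',\theta')|\le n\|\mu-\mu'\|+n\|\nu-\nu'\|+\|\theta-\theta'\|,\tag{1}$$

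$$\rho(\varphi;\mu,\nu,\theta)+\rho(\varphi;\mu,\nu',\theta')\ge\|\theta-\theta'\|\,\big(1-\|\nu^n-(\nu')^n\|\big).\tag{2}$$

The second is Le Cam's two-point bound. It follows by integrating the triangle inequality against the minimum of the two sampling laws.

### A.1 Risk bounds for a fixed ladder

**Lemma 1.** *Let $C$ be a ladder with $L\ge2$ rungs.*

*(a) Rank matching tracks $C$ within $L/\sqrt n$.*

*(b) If a possibly randomized estimator tracks $C$ within $R$, then*
$$2R\ge1-\frac n{L-1}\qquad\text{and}\qquad R\ge\min\Big\{\frac1{16},\frac L{32\sqrt n}\Big\}.$$

*(c) If an estimator tracks two ladders within $R<1/2$, they agree up to null sets and reading one backwards.*

*Proof.* (a) Use the same $U$ for the true and empirical quantiles. They differ only when $U$ lies between a cumulative rung mass and its estimate. There are $2(L-1)$ such intervals, each of expected length at most $1/(2\sqrt n)$.

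(b) Consider mixtures of the laws $\lambda(\cdot\mid C_i)$. Let $\mu=\nu$ give equal weight to rungs $1,\dots,L-1$, and let $\nu'$ give equal weight to rungs $2,\dots,L$. The table $\theta^C(\mu,\nu)$ is diagonal. The table $\theta^C(\mu,\nu')$ has no diagonal mass, because consecutive rungs lie in different bins. Since $\|\nu-\nu'\|=1/(L-1)$, inequality (2) gives the first bound.

For the second, let $\mu=\nu$ give weight $1/(2L)$ to every rung and an additional $1/4$ to each end rung. Form $\nu'$ by moving mass
$$\delta=\min\{1/(2L),\,1/(4\sqrt n)\}$$
from the first rung to the last. The quantile coupling of $\mu$ and $\nu'$ puts mass $\delta$ on each pair of rungs $(i,i+1)$. The two tables are therefore at least $(L-1)\delta$ apart.

Also $\mathrm{KL}(\nu'\|\nu)\le\chi^2(\nu'\|\nu)\le8\delta^2$. Pinsker's inequality gives $\|\nu^n-(\nu')^n\|\le2\delta\sqrt n\le1/2$. By (2), $R\ge(L-1)\delta/4\ge L\delta/8$.

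(c) Call an intersection of rungs from the two ladders a *piece* if it has positive measure. For an ordered pair $P$ of pieces in different bins, let $\sigma(P),\sigma'(P)\in\{\pm1\}$ record its order in each ladder. Let $\mu_P$ be the equal mixture of $\lambda$ conditioned on its two pieces.

If $\sigma(P)\sigma(Q)\ne\sigma'(P)\sigma'(Q)$, the two ladders give tables with disjoint supports at $(\mu_P,\mu_Q)$. This contradicts (2). Hence $\sigma'=\sigma$, after reading one ladder backwards if necessary.

For two pieces in the same bin, one is on a lower rung than the other exactly when some piece from another bin comes after the first and before the second. So $\sigma$ determines the ladder. ∎

### A.2 Finite treatment sets

The first lemma uses extra IV values to pass from the absence of reversals to rank matching.

**Lemma 2.** *Let $C$ be a ladder on a finite set $X$, and fix $u\in C_1$ and $v\in C_2$. Let $(x_1,\dots,x_m)$ be a random vector in $X^m$ such that:*

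- *no pair $(x_e,x_{e'})$ with $e<e'$ reverses $C$;*
- *$x_1$ and $x_2$ have full support;*
- *for each $i<L$, some $x_e$ with $e>2$ takes values in $\{u,v\}$ and has $\mathbb P(x_e=u)=\mathbb P(c(x_1)\le i)$.*

*Then $(c(x_1),c(x_2))$ has the law of the quantile coupling.*

*Proof.* Fix $i$, the corresponding $e$, and $h\in\{1,2\}$. Suppose $(x,u)$ and $(x',v)$ are in the support of $(x_h,x_e)$, with $c(x)>c(x')$.

If $x$ and $x'$ lie in different bins, this is a reversal. Otherwise choose $x''$ on rung $c(x')+1$. It lies in another bin, and $c(x')<c(x'')<c(x)$. By full support, either $(x'',u)$ or $(x'',v)$ has positive mass. The first forms a reversal with $(x',v)$, and the second with $(x,u)$. So no such $x,x'$ exist.

It follows that $\{x_e=u\}$ almost surely contains, or is contained in, each event $\{c(x_h)\le j\}$. It has the same probability as $\{c(x_1)\le i\}$, so these two events coincide. Hence $\{c(x_1)\le i\}$ and $\{c(x_2)\le j\}$ are nested for all $i,j$. This characterizes the quantile coupling. ∎

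Now fix a possibly randomized estimator $\Phi$ on a finite binned set $X$, and a number $R<1/2$. Call a law $\gamma$ on $X^2$ *good* if $\rho(\Phi;\gamma'_1,\gamma'_2,\theta(\gamma'))\le R$ for every law $\gamma'$ whose support is contained in that of $\gamma$. Consider the following condition.

**(U)** Any finitely many laws on $X$ are the marginals of a random vector whose pairs $(x_e,x_{e'})$, $e<e'$, all have good laws.

**Lemma 3.** *If (U) holds, then $\Phi$ tracks some ladder on $X$ within $R$.*

*Proof.* **Orienting pairs.** Call an ordered pair of points *split* if they lie in different bins. For split pairs $P=(x,x')$ and $Q=(w,w')$, consider the two matchings
$$\tfrac12\delta_{(x,w)}+\tfrac12\delta_{(x',w')}\qquad\text{and}\qquad\tfrac12\delta_{(x,w')}+\tfrac12\delta_{(x',w)}.$$
They have the same marginals, and their tables are at distance 1. By (2), at most one is good.

Every coupling of these marginals is a mixture of the two matchings, and (U) supplies a good coupling. So exactly one matching is good, and it is the only good coupling. Set $s(P,Q)=1$ if it is the first, and $s(P,Q)=-1$ otherwise.

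Apply (U) to the uniform laws on three split pairs. The three matchings compose, so
$$s(P,Q)\,s(Q,Q')=s(P,Q').$$
Fix a split pair $P_0=(u,v)$ and set $\sigma(P)=s(P,P_0)$. The identity gives $s(P,Q)=\sigma(P)\sigma(Q)$ and $\sigma(P_0)=1$. Exchanging the entries of $P$ changes the sign of $\sigma(P)$.

For a split pair, write $x\prec x'$ when $\sigma(x,x')=1$. If a good law charges both $(x,w)$ and $(x',w')$, and the pairs $(x,x')$ and $(w,w')$ are split, then
$$x\prec x'\iff w\prec w'.\tag{3}$$

**There are no cycles.** Suppose $a_1\prec a_2\prec\dots\prec a_k\prec a_1$. Take a good coupling of the uniform law on this cycle with the uniform law on $\{u,v\}$. Some $a_i$ is paired with $v$ with positive probability. By (3), its successor cannot be paired with $u$, so it is paired only with $v$. Continuing around the cycle, no point is paired with $u$. This is impossible.

**The ladder.** Extend $\prec$ to a linear order on $X$. Let the rungs be the maximal runs of consecutive points in the same bin. By (3), no good law reverses this ladder.

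Given $\mu,\nu$ with full support, apply (U) to $\mu$, $\nu$ and the two-point laws required by Lemma 2. That lemma gives a good coupling of $\mu$ and $\nu$ whose table is $\theta^C(\mu,\nu)$. The risk against this table is therefore at most $R$. Since $\theta^C$ is continuous, (1) extends the bound to all $\mu,\nu$. ∎

### A.3 From densities to finite sets

In this subsection, $\varphi$ takes finitely many values and has worst-case risk at most $R<1/2$.

Choose successively finer finite Borel partitions $\mathcal P_i$ that refine the bins and generate the Borel sets of $T$. Let $\lambda_{i,x}$ be $\lambda$ conditioned on the cell of $\mathcal P_i$ containing $x$. Call $\mathbf x\in T^{2n}$ *stable* if all these cells have positive measure and
$$(\lambda_{i,x_1}\otimes\dots\otimes\lambda_{i,x_{2n}})\{\varphi=\varphi(\mathbf x)\}\longrightarrow1\quad\text{as }i\to\infty.$$
By martingale convergence, $\lambda^{2n}$-almost every point is stable.

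Call a family of points *regular* if every $2n$-tuple with distinct indices is stable. A countable family of independent points whose laws have densities with respect to $\lambda$ is almost surely regular.

We use the finite Ramsey theorem in the following form. Given $k$, $s$ and a finite set of colors, there is a $J$ such that every coloring of the $k$-subsets of $[J]$ is constant on the $k$-subsets of some set of size $s$.

**Lemma 4.** *Assume A1 and A2. Let $x_1,\dots,x_N$ be regular and meet every bin, with $N\ge2n$. Give $k\in[N]$ the bin $b(x_k)$. Then there is a randomized estimator $\Phi$ on $[N]$ that satisfies (U) with the same $R$, and*
$$\Phi(k_1,\dots,k_{2n})=\varphi(x_{k_1},\dots,x_{k_{2n}})\quad\text{whenever the }k_h\text{ are distinct.}$$

*Proof.* **Making copies.** Fix an integer $j$, and let $J$ be large, as specified below. Draw independent points $\xi_{k,l}\sim\lambda_{i,x_k}$ for *rows* $k\in[N]$ and *columns* $l\in[J]$. For $i$ large, regularity and a union bound show that, with positive probability,
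$$\varphi(\xi_{k_1,l_1},\dots,\xi_{k_{2n},l_{2n}})=\varphi(x_{k_1},\dots,x_{k_{2n}})\tag{4}$$
for all tuples with distinct rows. Fix a regular realization satisfying (4), with $b(\xi_{k,l})=b(x_k)$.

**Making the copies interchangeable.** Color a set of columns $l_1<\dots<l_{2n}$ by the function
$$(k_1,\dots,k_{2n};\,\omega)\longmapsto\varphi(\xi_{k_1,l_{\omega(1)}},\dots,\xi_{k_{2n},l_{\omega(2n)}}),$$
where $\omega$ ranges over the permutations of $[2n]$. The set of colors is finite and does not depend on $j$ or $J$.

Choose $J$ by Ramsey's theorem so that some $j^2N$ columns have a single color. On tuples that use distinct columns from this set, $\varphi$ depends only on the rows and the relative order of the columns. Divide the set into consecutive groups $I_{e,k}$ of size $j$, indexed by $(e,k)\in[j]\times[N]$ in lexicographic order.

Carry out this construction for every $j$, and restrict to an infinite set of $j$ that give the same color.

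Define $\Phi(k_1,\dots,k_{2n})$ as follows. Order the $2n$ positions by placing the first $n$ before the last $n$, sorting each half by row, and breaking ties uniformly at random. Return the value that the color assigns to these rows and this order. By (4), $\Phi$ has the stated value when the rows are distinct.

**Constructing the joint law.** For each $j$, choose $i'$ so large that the following holds. If the points of any tuple with distinct columns are replaced by independent draws from their laws $\lambda_{i',\xi_{k,l}}$, then $\varphi$ changes with probability at most $1/j$.

Let $w_1,\dots,w_m$ be laws on $[N]$, and take $j>m$. Define the law $Q_e$ of a labelled treatment $(k_e,l_e,t'_e)$ by
$$k_e\sim w_e,\qquad l_e\sim\mathrm{Uniform}(I_{e,k_e}),\qquad t'_e\sim\lambda_{i',\xi_{k_e,l_e}}.$$
The law $\mu_e$ of $t'_e$ has a density with respect to $\lambda$, and $b(t'_e)=b(x_{k_e})$.

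Apply A2 to $\mu_1,\dots,\mu_m$ with $\eta=1/j$, obtaining $(t_1,\dots,t_m)$. By maximal coupling, we can enlarge the probability space to carry variables $(k_e,l_e,t'_e)\sim Q_e$ with $\mathbb P(t_e\ne t'_e)\le1/j$. The event $\Omega_j=\{t_e=t'_e\text{ for all }e\}$ has probability at least $1-m/j$. Along a subsequence, the law of $(k_1,\dots,k_m)$ given $\Omega_j$ converges to a law $\gamma$ with marginals $w_1,\dots,w_m$.

**Its pairs are good.** Fix $e<e'$ and a law $\gamma'$ supported within the $(e,e')$ marginal of $\gamma$. Reweight the probability space by the density that vanishes off $\Omega_j$ and equals
$$\frac{\gamma'(k,k')}{\mathbb P(\Omega_j,\ k_e=k,\ k_{e'}=k')}\qquad\text{on }\Omega_j\cap\{k_e=k,\ k_{e'}=k'\}.$$
For large $j$, this density is bounded by a constant $M$ that does not depend on $j$.

By A1, the new law of $(t_e,t_{e'})$ is in $\mathcal A$. Its marginals are bounded by $M\mu_e$ and $M\mu_{e'}$, so it is in $\mathcal A_\lambda$. Its table is exactly $\theta(\gamma')$. Hence $\varphi$ has risk at most $R$ against $\theta(\gamma')$ under these marginals.

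Take $n$ independent labelled treatments at each of the two IV values from the reweighted law. Call the sample *exceptional* if a column repeats, or if $\varphi$ differs from its value at the corresponding points $\xi_{k,l}$. Under $Q_e^n\otimes Q_{e'}^n$, this event has probability at most $(n^2+1)/j$. After reweighting, its probability is at most $M^{2n}(n^2+1)/j$.

The rows have law $(\gamma'_1)^n\otimes(\gamma'_2)^n$. Given the rows, the columns are independent, and those in the same group are identically distributed. Their order within each group, with ties broken at random, is therefore uniform. The order between groups is the one used to define $\Phi$.

Outside the exceptional event, $\varphi$ thus coincides with a draw of $\Phi$ applied to the rows. Letting $j\to\infty$ gives $\rho(\Phi;\gamma'_1,\gamma'_2,\theta(\gamma'))\le R$. ∎

### A.4 Proof of Theorem 1

**Step 1: finite-valued estimators track a ladder.** Let $\varphi$ be as in A.3. Choose functions $\varphi_i$, constant on products of cells of $\mathcal P_i$, with $\lambda^{2n}(\varphi\ne\varphi_i)\to0$.

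Draw $x_1,x_2,\dots$ independently from $\lambda$. Fix a regular realization with two further properties:

- The empirical frequency of each cell converges to its measure.
- For each $i$, the fraction of tuples of distinct indices in $[N]$ on which $\varphi\ne\varphi_i$ converges to $\lambda^{2n}(\varphi\ne\varphi_i)$.

Both hold almost surely, by the strong law for bounded U-statistics.

For large $N$, Lemmas 3 and 4 give an estimator $\Phi_N$ that tracks a ladder on $[N]$ within $R$. Let $c_N$ be its rung index. By Lemma 1(b), it has at most $1+n/(1-2R)$ rungs.

Pass to a subsequence on which the number $L$ of rungs and the bin of each rung are constant, and on which
$$N^{-1}\#\{k\le N:x_k\in B,\ c_N(k)=a\}$$
converges for every cell $B$ and every $a\in[L]$. The limit is additive in $B$ and bounded by $\lambda(B)$. It therefore equals $\int_Bp_a\,d\lambda$ for functions $p_a\ge0$ with $\sum_ap_a=1$. Each $p_a$ vanishes outside the bin of rung $a$. Let $\kappa$ be the law $p_a(x)\lambda(dx)$ on $T\times[L]$.

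For laws $\bar\mu,\bar\nu\ll\kappa$, let $\mu,\nu$ be their marginals on $T$. Let $\bar\theta$ be the table obtained by rank matching their marginals on $[L]$. We claim that
$$\rho(\varphi;\mu,\nu,\bar\theta)\le R.\tag{5}$$

First suppose that their densities $f,f'$ with respect to $\kappa$ are constant on the sets $B\times\{a\}$, for $B$ in one partition $\mathcal P_{i_0}$. Put weights on $[N]$ proportional to $f(x_k,c_N(k))$ and to $f'(x_k,c_N(k))$. These weights are $O(1/N)$. Their rank matching tables converge to $\bar\theta$, and the masses they give to each cell converge to those under $\mu$ and $\nu$.

In a sample from these weights, the indices are distinct with probability tending to one. In that case $\Phi_N$ equals $\varphi$. Replacing $\varphi$ by $\varphi_i$ changes the risk, in the limit, by at most a constant times $\lambda^{2n}(\varphi\ne\varphi_i)$, where the constant does not depend on $i$. The same is true under $\mu^n\otimes\nu^n$.

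The law of $\varphi_i$ depends only on cell masses, so its risk converges to $\rho(\varphi_i;\mu,\nu,\bar\theta)$. Letting $N\to\infty$ and then $i\to\infty$ proves (5) for such densities. They are dense in total variation, so (1) gives (5) in general.

Delete the labels of $\kappa$-measure zero, and merge neighboring labels that belong to the same bin. This changes no rank matching table, so (5) still holds.

Suppose that $p_a$ and $p_{a'}$, with $a<a'$, are both positive on a set $E$ of positive measure. The two labels then belong to the same bin. So $a+1<a'$, and label $a+1$ belongs to another bin. Let
$$\mu=\tfrac12\lambda(\cdot\mid E)+\tfrac12\beta,\qquad\beta\propto p_{a+1}\lambda.$$
This law has two lifts that are absolutely continuous with respect to $\kappa$. The second component receives label $a+1$, and the first receives either $a$ or $a'$.

Using the same lift at both IV values gives a diagonal table. Using different lifts gives a table with no diagonal mass. The observations have the same law in both cases, so (2) contradicts (5).

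The $p_a$ are therefore indicators of the rungs of a ladder, up to null sets. By (5), $\varphi$ tracks this ladder within $R$.

**Step 2: arbitrary estimators.** Let $\varphi$ have worst-case risk $R<1/2$. Round its output to a finite $\eta$-net, where $R+2\eta<1/2$. By Step 1, the rounded estimator tracks a ladder within $R+\eta$. So $\varphi$ tracks it within $R+2\eta$. By Lemma 1(c), the ladder does not depend on $\eta$. Letting $\eta\to0$ shows that $\varphi$ tracks it within $R$.

**Step 3: the ladder does not depend on the estimator.** Let $\varphi$ and $\varphi'$ have worst-case risk at most $R<1/2$. By ignoring observations, we may give them the same sample size. Each $\varphi_s=(1-s)\varphi+s\varphi'$, $s\in[0,1]$, has worst-case risk at most $R$, and so tracks a ladder $C^s$ within $R$.

If $|s-s'|<1/2-R$, then $\varphi_{s'}$ also tracks $C^s$ within less than 1/2. Lemma 1(c) shows that $C^s$ is locally constant in $s$, and hence constant. This proves part 1 and uniqueness.

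**Step 4: reversals and rates.** For any estimator with worst-case risk $R<1/2$, part 1 and the triangle inequality give
$$\Delta\le2R<1.$$

Suppose $\pi\in\mathcal A_\lambda$ reverses $C$. Use A1 to reweight it so that each of the two offending products of rungs has mass 1/2. The resulting table and the rank matching table have disjoint supports. This gives $\Delta=1$, a contradiction, and proves part 2.

The upper bound in part 3 follows from Lemma 1(a). The lower bound is immediate if $R_n\ge1/16$. Otherwise, apply part 1 and Lemma 1(b) to estimators whose risks decrease to $R_n$. This gives $\Delta\le2R_n$ and $L/\sqrt n\le32R_n$. Adding the two inequalities completes the proof. ∎

### A.5 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* A comonotone law is the quantile coupling of its marginals, so it is identified.

Conversely, assume identification and $|T|\ge2$. By A1, $\mathcal A$ is a finite union of faces of a simplex, so it is compact. The map to the marginals is continuous and one-to-one on $\mathcal A$, so its inverse is uniformly continuous. Choosing a member of $\mathcal A$ whose marginals are closest to the empirical ones is therefore uniformly consistent.

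Apply Theorem 1 with one bin for each treatment. The ladder is a linear order on $T$, and part 2 gives comonotonicity. ∎

*Proof of Theorem 2.* Let $C$ be the ladder of Theorem 1, and fix $v\in\mathbb R^p$. By translation invariance, no law in $\mathcal A_\lambda$ reverses the translated ladder $C'=C+v$, taken with the translated binning. Let $S=C_1\cup\dots\cup C_i$ for some $i<L$, and put $S'=S+v$.

**The sets $S$ and $S'$ do not cross.** Suppose all four intersections of $S$ or its complement with $S'$ or its complement have positive measure. Let $X$ be the finite set of positive-measure intersections of a rung of $C$ with a rung of $C'$.

Let $w_1$ be uniform on $X$. Form $w_2$ by adding a small mass to one element in each of $S\cap S'$ and $S^c\cap(S')^c$, and removing the same mass from one element in each of the other two intersections. Both laws have full support. They agree on $S$ and on $S'$, but differ on $S\cap S'$.

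Append the two-point laws required by Lemma 2 for both ladders. Turn each law on $X$ into a law on $T$ by conditioning $\lambda$ on the elements of $X$. Apply A2, and condition on the event that the maximal couplings succeed, as in Lemma 4. By A1, all the resulting pair laws lie in $\mathcal A_\lambda$, so they reverse neither ladder.

Let $\eta\to0$ along a convergent subsequence. The limit is a random vector $(x_1,\dots,x_m)$ in $X^m$ with the prescribed marginals and no reversals. By Lemma 2, almost surely $x_1\in S$ exactly when $x_2\in S$, and likewise for $S'$. This forces $w_1(S\cap S')=w_2(S\cap S')$, a contradiction.

**The set $S$ depends on one linear form.** For small $v$, both $S\cap(S+v)$ and $S^c\cap(S^c+v)$ have positive measure. So one of $S$ and $S+v$ contains the other, up to a null set.

Let $f$ be the convolution of $\mathbf 1_S$ with a Gaussian density. For each small $v$, the difference $f(x+v)-f(x)$ is either nonnegative for all $x$ or nonpositive for all $x$. Taking limits, the same holds for $v^\top\nabla f(x)$, for every $v$. If two values of $\nabla f$ were linearly independent, some $v$ would give them opposite signs. Hence all gradients are multiples of one nonzero vector $a$.

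It follows that $f$ is invariant under translations orthogonal to $a$. Gaussian convolution is injective on $L^\infty$, so $\mathbf 1_S$ has the same invariance. It is thus almost everywhere a function of $a^\top t$.

Finally, take two such unions of rungs $S_1\subset S_2$. If their vectors $a$ were not parallel, Fubini's theorem would give $S_1\setminus S_2$ positive measure. So one vector serves for all rungs, and hence for all bins. ∎

### A.6 Proof of Theorem 3

**1 implies 2.** The law of $r$ under $\lambda$ is atomless. After composing with its distribution function, we may assume it is uniform. Let $b_j$ record which of the $K=2^j$ dyadic intervals contains $r(t)$.

Let $F_e$ be the distribution function of $r(t_e)$. It is continuous, so comonotonicity gives $F_1(r(t_1))=F_2(r(t_2))=U$, with $U$ uniform. Let $\hat F_e$ be the empirical version, and put $D_e=\sup|\hat F_e-F_e|$.

Let $\hat z$ be a pair of bins. At IV value $e$, its $e$-th entry is $b_j(t)$. Its other entry is the empirical quantile of $b_j$ at the other IV value, at level $\hat F_e(r(t))$. The decoder returns the $e$-th entry, so reconstruction is exact.

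At either IV value, $\hat z=(b_j(t_1),b_j(t_2))$ unless $U$ is within $D_1+D_2$ of one of the $K-1$ cumulative bin masses at the other value. Hence $\ell\le4K(D_1+D_2)$. The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(D_e>x)\le2e^{-2nx^2}$, gives statement 2.

**2 implies 3 and 4.** Statement 3 is immediate. For statement 4, the term $\mathbb E[y_{t_1}\mathbf 1\{b(t_1)=k\}]$ is the mean of a variable observed at $\epsilon=1$. For the other term,
$$\Big|\mathbb E\big[y\,\mathbf 1\{d(\hat z,1)=k\}\mid\epsilon=2\big]-\mathbb E\big[y_{t_2}\mathbf 1\{b(t_1)=k\}\big]\Big|\le\ell.$$
To see this, replace $q(\cdot\mid t_2,2)$ by $q(\cdot\mid t_1,1)$, at the cost of the dependence term in $\ell$. Then replace $d(\hat z,1)$ by $b(t_1)$, at the cost of a reconstruction term. The first expectation can be estimated by a mean over a fresh sample.

**Each of 3 and 4 gives $R_n<1/2$ for some $n$, for every binning in the sequence.** Under 3, draw $\hat z\sim q(\cdot\mid t_1,1)$. The same replacements show that the law of $(d(\hat z,1),d(\hat z,2))$ is within $\ell$ of $\theta(\pi)$. Fresh observations at $\epsilon=1$ estimate this law with uniformly vanishing error.

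Under 4, use the outcomes $y=\mathbf 1\{b(t)=k'\}$, which can be computed from $t$. Then
$$\tau_k=\theta_{kk'}-\mathbf 1\{k=k'\}\,\mathbb P(b(t_1)=k).$$
Every entry of the table is therefore uniformly consistently estimable.

**This gives 1.** Let $C^j$ be the ladder of Theorem 1 for $b_j$. Take an estimator for $b_{j+1}$ with worst-case risk $R<1/2$, and aggregate its output to the bins of $b_j$. The new estimator has worst-case risk at most $R$, so it tracks $C^j$ within $R$. It also tracks, within $R$, the ladder obtained from $C^{j+1}$ by merging consecutive rungs in the same bin of $b_j$.

By Lemma 1(c), these two ladders agree. After choosing directions and discarding a null set, each $C^{j+1}$ thus refines $C^j$ and respects its order.

Let $r_j(t)$ be the total $\lambda$-measure of the rungs of $C^j$ below the rung of $t$. This sequence is nondecreasing in $j$. Let $r$ be its limit.

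The rungs of $C^j$ are mapped by $r$ into consecutive closed intervals whose lengths equal their measures. The largest of these lengths tends to zero, because the binnings separate points and $\lambda$ is atomless. So $r$ is uniform under $\lambda$. Except on the null set where $r$ is an endpoint of one of these intervals, $r(t)$ determines the rung of $t$ at every level. It therefore determines every $b_j(t)$, and hence $t$.

Draw $(t_1,t_2)$ and $(t'_1,t'_2)$ independently from $\pi\in\mathcal A_\lambda$. They almost surely avoid the discarded null sets. If $r(t_1)<r(t'_1)$ and $r(t_2)>r(t'_2)$, then for some $j$ the two units lie in different bins at both IV values, with their rungs in opposite orders. By part 2 of Theorem 1, this has probability zero for each $j$. Hence $r(t_1)$ and $r(t_2)$ are comonotone. ∎
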